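\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\hP}{\hat{\mathcal P}}
\newcommand{\hQ}{\hat{\mathcal Q}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vw}{\mathbf w}
\newcommand{\xinv}{x_{\mathrm{inv}}}
\newcommand{\xsp}{x_{\mathrm{sp}}}
\newcommand{\winv}{w_{\mathrm{inv}}}
\newcommand{\wsp}{w_{\mathrm{sp}}}
\newcommand{\csp}{c_{\mathrm{sp}}}
\newcommand{\kl}{\mathrm{kl}}

\title{\bf A short proof of coverage for conformal predictors recalibrated on unlabeled examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal predictor can lose its coverage when the test distribution differs from the calibration distribution. Yilmaz and Heckel proposed to restore coverage from unlabeled test examples with a method called Quantile Thresholded Confidence (QTC). Their main theorem states that QTC asymptotically attains the desired coverage in a model with one invariant and one spurious feature. In this work, we give a short proof of that theorem. It rests on one observation: the event that the classifier has low confidence and the event that the prediction set misses the label are either nested, or both lie in a region where the likelihood ratio of target to source is constant. The proof applies to every coverage level and gives an explicit finite-sample bound on the coverage gap.
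\end{abstract}

\section{Introduction}

Suppose that a classifier assigns a probability estimate to each label $y$ for a given feature vector $\vx$. A conformal predictor turns these estimates into a set of labels $\cC(\vx)$, and uses labeled examples from a source distribution $\cP$ to tune the set so that
\[
\cP\big(y\in\cC(\vx)\big)\approx 1-\alpha
\]
for a level $\alpha$ chosen by the user~\cite{VGS05}. On a different target distribution $\cQ$ the coverage can be far from $1-\alpha$, and often there are no target labels to recalibrate with.

Yilmaz and Heckel~\cite{YH22} introduced QTC for this situation. Their Theorem~1 says that, in a model of spurious correlations, the target coverage after recalibration converges to $1-\alpha$. The proof takes several pages. It introduces an oracle predictor, shows that QTC estimates the source miscoverage $\beta$ of that oracle, and converts this into target coverage with the conformal coverage theorem. Along the way it conditions on the label and on the spurious feature, separates the two signs of the spurious weight, and applies four concentration bounds for each sign, some of them to subsamples of random size. We show that none of these steps is needed, apart from uniform convergence of empirical distribution functions.

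\paragraph{Organization and contributions.}
We first recall the predictor, the recalibration method, and the model. We then state Theorem~\ref{thm:main}, which contains the theorem of~\cite{YH22}, removes its restriction on $\alpha$, and adds a rate. The complete proof is Appendix~\ref{app:proof}. It consists of a lemma with a five-line proof, followed by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. The proof never mentions $\beta$. For readers interested in that parameter, Appendix~\ref{app:beta} separately recovers the finite-sample bound on its estimate given in~\cite[Lemma~2]{YH22}.

\paragraph{Related work.}
The model is due to Nagarajan et al.~\cite{NAN21}. Garg et al.~\cite{Gar22} used it to prove that thresholding the confidence of a classifier predicts its target accuracy, and~\cite{YH22} adapted their argument to conformal prediction. We take two ingredients from these works. One is the DKW inequality. The other is the observation that errors and sufficiently unconfident predictions occur only in the group of examples that the spurious feature misleads, which is the first case of our Lemma~\ref{lem:compare}. What we add is the second, nested case, and the resulting inequality for \emph{all} pairs of thresholds. It applies directly to the thresholds computed from the data, and this is what shortens the proof.

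Likelihood ratios are a standard tool for conformal prediction under covariate shift~\cite{Tib19}, and Pournaderi and Xiang~\cite{PX24} combine a bounded ratio with DKW-type inequalities to control coverage conditionally on the calibration data. Those methods weight the calibration examples by the ratio, whereas here it enters only the analysis. Other methods that adapt prediction sets with unlabeled data are studied in~\cite{Kas25,CL25,SVG26}. We know of no earlier proof of the QTC theorem besides the one in~\cite{YH22}.

\section{Background on conformal prediction}

Write $\pi_\ell(\vx)$ for the probability estimate of label $\ell$, and $s(\vx)=\max_\ell\pi_\ell(\vx)$ for the confidence of the classifier. Thresholded Prediction Sets (TPS)~\cite{SLW19} are the sets
\[
\cC(\vx,\tau)=\{\ell:\pi_\ell(\vx)\ge 1-\tau\}.
\]
Calibrating TPS at miscoverage level $a\in[0,1]$ on labeled examples $(\vx_1,y_1),\dots,(\vx_n,y_n)$ means choosing the threshold
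\begin{equation}\label{eq:cal}
\tau(a)=\inf\big\{\tau:\ |\{i:y_i\in\cC(\vx_i,\tau)\}|\ge(1-a)(n+1)\big\}.
\end{equation}
As usual $\inf\emptyset=+\infty$, in which case the prediction set contains all labels.

\paragraph{Problem statement.}
We observe $n$ labeled examples from $\cP$ and $n$ unlabeled examples from $\cQ$, all independent, and denote their empirical distributions by $\hP$ and $\hQ$. The task is to find a threshold $\hat\tau$ whose target coverage $\cQ(y\in\cC(\vx,\hat\tau))$ is close to $1-\alpha$. Throughout, $\cP(\cdot)$ and $\cQ(\cdot)$ are probabilities over a fresh example, with the observed data held fixed.

\section{Method}

The theorem of~\cite{YH22} concerns the following version of QTC, called QTC-T there.

\paragraph{Step 1, choice of the level:}
Find the $\alpha$-quantile of the target confidences, and the fraction of source confidences below it:
\begin{equation}\label{eq:qtc}
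q=\inf\{v:\hQ(s(\vx)<v)\ge\alpha\},
\qquad
\hat\beta=\hP(s(\vx)<q).
\end{equation}

\paragraph{Step 2, choice of the threshold:}
Calibrate on the source examples at level $\hat\beta$, that is, set $\hat\tau=\tau(\hat\beta)$ in~\eqref{eq:cal}.

\section{Theoretical results}

We work in the model of~\cite{NAN21,Gar22,YH22}. The label $y$ is uniform on $\{-1,1\}$ and the feature vector is $\vx=[\xinv,\xsp]$. Given $y$, the two features are independent, $y\,\xinv$ is uniform on $[\gamma,c]$ for constants $c>\gamma\ge0$, and $\xsp\in\{-1,1\}$ equals $y$ with probability $p$. Source and target differ only in this probability, which is $p^\cP\in(1/2,1)$ for the source and $p^\cQ\in[0,1]$ for the target. The classifier is logistic with fixed weights $\vw=[\winv,\wsp]$:
\[
\pi_\ell(\vx)=\sigma(\ell\,\vw^T\vx),\qquad \ell\in\{-1,1\},\qquad \sigma(v)=1/(1+e^{-v}).
\]

\begin{theorem}\label{thm:main}
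Let $\winv>0$, $\wsp\ne0$, and $\alpha,\delta\in(0,1)$, and set
$K=\max\big\{\frac{p^\cQ}{p^\cP},\frac{1-p^\cQ}{1-p^\cP}\big\}$.
With probability at least $1-\delta$ over the data, TPS recalibrated with QTC satisfies
\begin{equation}\label{eq:main}
\Big|\cQ\big(y\in\cC(\vx,\hat\tau)\big)-(1-\alpha)\Big|
\le(2K+1)\left(\sqrt{\frac{\log(6/\delta)}{2n}}+\frac1n\right).
\end{equation}
In particular, the target coverage converges to $1-\alpha$ almost surely as $n\to\infty$.
\end{theorem}

Theorem~1 of~\cite{YH22} asserts convergence with high probability for $\alpha\in(0,\epsilon)$, where $\epsilon$ is the source error rate of the classifier, and is therefore a special case. Since $K\le1/(1-p^\cP)$, the bound~\eqref{eq:main} is uniform over the targets, the classifiers, and the levels $\alpha$.

The idea is as follows. Let $A$ be the event that the confidence is below $q$, and let $B$ be the event that the recalibrated set misses the label. By construction, QTC gives $\cQ(A)\approx\alpha$ and $\cP(B)\approx\cP(A)$. The goal is $\cQ(B)\approx\alpha$. So it suffices to know that two such events with nearly equal source probabilities also have nearly equal target probabilities. This is clear if the shift rescales both probabilities by the same factor, and it is also clear if one event contains the other. In the model, one of the two always holds.

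The nested case is needed even for $\alpha<\epsilon$. For $\wsp>0$, the argument of~\cite{YH22} uses that every example with $\xsp=y$ has confidence above $q$. In the limit this forces $\alpha\le1-p^\cQ$, which does not follow from $\alpha<\epsilon$ when $p^\cQ$ is close to $1$. Our proof includes those targets.

\section{Conclusion}

We derived the coverage guarantee for QTC from a single comparison between low-confidence events and miscoverage events. The argument does not use that $y\,\xinv$ is uniform, so Theorem~\ref{thm:main} remains true if $y\,\xinv$ has any atomless distribution on $[0,\infty)$ that is shared by source and target.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The only result we cite is the DKW inequality~\cite{Mas90}: the empirical distribution function $\hat F$ of $n$ i.i.d.\ real random variables with distribution function $F$ satisfies $\Pr(\sup_v|\hat F(v)-F(v)|>\eta)\le2e^{-2n\eta^2}$ for all $\eta>0$. By taking left limits, the supremum also controls open half-lines.

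Let $m=y\,\vw^T\vx$ be the margin, so that $\pi_y(\vx)=\sigma(m)$ and $s(\vx)=\sigma(|m|)$. Put $z=\winv\,y\,\xinv\ge0$, $b=|\wsp|$, and $G=\{\wsp\,y\,\xsp<0\}$. Then $m=z-b$ on $G$ and $m=z+b$ off $G$. Hence
\begin{equation}\label{eq:margin}
m\ge-b\quad\text{always},\qquad\text{and}\qquad\{m<b\}\subseteq G.
\end{equation}
The likelihood ratio $d\cQ/d\cP$ equals $p^\cQ/p^\cP$ if $\xsp=y$, and $(1-p^\cQ)/(1-p^\cP)$ otherwise. So it is constant on $G$ and at most $K$ everywhere.

\paragraph{Step 1:} We compare low confidence with miscoverage.

\begin{lemma}\label{lem:compare}
For all $h,t\in[-\infty,\infty]$, the events $A=\{|m|<h\}$ and $B=\{m<t\}$ satisfy
\[
|\cQ(A)-\cQ(B)|\le K\,|\cP(A)-\cP(B)|.
\]
\end{lemma}

\begin{proof}
If $h,t\le b$, then both events lie in $G$ by~\eqref{eq:margin}. Passing from $\cP$ to $\cQ$ thus multiplies both probabilities by the same factor, which is at most $K$.

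Otherwise the events are nested. Indeed, $h\le t$ gives $A\subseteq B$, while $h>t$ gives $h>b$, hence $m>-h$ by~\eqref{eq:margin}, hence $B\subseteq A$. For nested events the claim reads $\cQ(A\triangle B)\le K\,\cP(A\triangle B)$, which holds because $d\cQ/d\cP\le K$.
\end{proof}

\paragraph{Step 2:} We apply the lemma to the events
\[
A=\{s(\vx)<q\}=\{\sigma(|m|)<q\},
\qquad
B=\{y\notin\cC(\vx,\hat\tau)\}=\{\sigma(m)<1-\hat\tau\}.
\]
They have the required form because $\sigma$ is increasing. The margin has a density, so almost surely the samples have no ties in $m$ or $|m|$. By~\eqref{eq:qtc}, exactly $\lceil\alpha n\rceil-1$ target examples lie in $A$, and exactly $j=n\hat\beta$ source examples do. The calibration~\eqref{eq:cal} asks to cover at least $n-j+(1-j/n)$ source examples, so it misses $j-1$ of them if $0<j<n$, and $j$ of them if $j\in\{0,n\}$. Therefore
\[
|\hQ(A)-\alpha|\le1/n,\qquad|\hP(A)-\hP(B)|\le1/n.
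\]
Let $\eta=\sqrt{\log(6/\delta)/(2n)}$, and apply the DKW inequality to $|m|$ on the target and to $|m|$ and $m$ on the source. With probability at least $1-\delta$, the three numbers $\hQ(A),\hP(A),\hP(B)$ are within $\eta$ of $\cQ(A),\cP(A),\cP(B)$, respectively. The thresholds may depend on the data, since the inequality is uniform over thresholds. Lemma~\ref{lem:compare} now gives
\[
|\cQ(B)-\alpha|\le|\cQ(A)-\alpha|+K\,|\cP(A)-\cP(B)|\le(\eta+1/n)+K(2\eta+1/n),
\]
which implies~\eqref{eq:main}. Taking $\delta=n^{-2}$ and applying the Borel--Cantelli lemma gives almost sure convergence. \qed

\section{Details on the estimate of the oracle level}\label{app:beta}

This section is not used for Theorem~\ref{thm:main}. It shows that the intermediate estimate of~\cite{YH22} can be recovered as well, with no loss in the constant. Let $\beta$ be the source miscoverage of a TPS predictor whose target miscoverage is exactly $\alpha$. Put $r=\cQ(G)$, $\rho=\cP(G)$, and $\csp=r\rho^2$. Thus $\csp=(1-p^\cQ)(1-p^\cP)^2$ if $\wsp>0$, and $\csp=p^\cQ(p^\cP)^2$ if $\wsp<0$.

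\begin{proposition}\label{prop:beta}
In the setting of Theorem~\ref{thm:main}, let $\alpha\in(0,\epsilon)$ and $\csp>0$. Let $q$ be any function of the target data with $\hQ(s(\vx)<q)\le\alpha\le\hQ(s(\vx)\le q)$, and let $\hat\beta=\hP(s(\vx)<q)$. With probability at least $1-\delta$ over the data,
\[
|\hat\beta-\beta|\le\sqrt{\frac{2\log(8/\delta)}{n\,\csp}}.
\]
\end{proposition}

The condition on $q$ holds for~\eqref{eq:qtc}. It also holds for the choice $\hQ(s(\vx)<q)=\alpha$ made in~\cite[Lemma~2]{YH22}, where the bound is stated with $16$ in place of $8$.

We use the binary relative entropy $\kl(\alpha,u)=\int_\alpha^u\frac{v-\alpha}{v(1-v)}\,dv$ and Hoeffding's bounds~\cite[Theorem~1]{Hoe63} for the average $X$ of $n$ independent Bernoulli$(v)$ variables. They state that $e^{-n\,\kl(\alpha,v)}$ bounds $\Pr(X\le\alpha)$ if $v>\alpha$ and bounds $\Pr(X\ge\alpha)$ if $v<\alpha$, and that $\Pr(n(X-v)^2>x)\le2e^{-2x}$ for $x\ge0$.

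\begin{proof}
Write $A=\{s(\vx)<q\}=\{|m|<h\}$, $u=\cQ(A)$, $D=\kl(\alpha,u)$, and $\Delta=|\cP(A)-\beta|$.

\emph{The population bound.} We first show that
\begin{equation}\label{eq:pop}
\Delta^2\le(2/\csp-1)\,D.
\end{equation}
Let $F(x)=\cQ(m<x)$. The oracle misses on an event $\{m<t^*\}$ with $F(t^*)=\alpha$ and $\cP(m<t^*)=\beta$. By continuity there is a $t$ with $\cP(m<t)=\cP(A)$, and Lemma~\ref{lem:compare} gives $F(t)=u$. So $\Delta=\cP(m\in I)$, where $I$ is the interval between $t^*$ and $t$. The map $F$ carries the target distribution of $m$ on $I$ to Lebesgue measure on the interval $J$ between $\alpha$ and $u$. A subinterval of $J$ of length $\lambda$ on which $v(1-v)\le M$ contributes at least $\lambda^2/(2M)$ to $D$. In particular, $|J|^2\le D/2$.

Let $f_\pm$ be the uniform densities of $z\pm b$. The margin has source density $f_\cP=\rho f_-+(1-\rho)f_+$ and target density $f_\cQ=rf_-+(1-r)f_+$. Points with $F>r$ lie to the right of the left endpoint of the support of $f_+$, so $f_-\le f_+$ there. Points with $F<r$ lie to the left of the right endpoint of the support of $f_-$, so $f_+\le f_-$ there.

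Suppose $r\le\rho$. Then $f_\cP\le f_\cQ/r$ everywhere, and $f_\cP\le f_\cQ$ where $F>r$. Hence $\Delta\le\lambda_1/r+\lambda_2$, where $\lambda_1,\lambda_2$ are the lengths of $J\cap[0,r]$ and $J\cap(r,1]$. On $[0,r]$ we have $v(1-v)\le M:=r-\frac34r^2$, by monotonicity if $r\le\frac12$ and because $M\ge\frac14$ otherwise. So $D\ge\lambda_1^2/(2M)+2\lambda_2^2$, and the Cauchy--Schwarz inequality gives
\[
\Delta^2\le(2M/r^2+1/2)D=(2/r-1)D.
\]

Suppose $r>\rho$, and note that $\alpha<\epsilon\le\rho$ by~\eqref{eq:margin}. If $u<r$, then $f_\cP\le f_\cQ$ on $I$, so $\Delta^2\le|J|^2\le D/2$. If $u\ge r$, then $[\rho,r]\subseteq J$, so $(r-\rho)^2\le2(1-\rho)D$. Since $f_\cP\le f_\cQ+(r-\rho)f_+$, we get
\[
\Delta^2\le(|J|+r-\rho)^2\le\big(1+4(1-\rho)\big)D\le(2/\rho^2-1)D,
\]
where the last step uses $\rho^{-2}\ge1+2(1-\rho)$. As $\csp\le\min(r,\rho^2)\le1$, each case gives~\eqref{eq:pop}.

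\emph{The sampling bound.} For $x>0$, let $v_-<\alpha<v_+$ solve $n\,\kl(\alpha,v)=x$, and choose $h_\pm$ with $\cQ(|m|<h_\pm)=v_\pm$. If $nD>x$, then either $h>h_+$, and so $\hQ(|m|<h_+)\le\alpha$, or $h<h_-$, and so $\hQ(|m|<h_-)\ge\alpha$. Hence $\Pr(nD>x)\le2e^{-x}$, and this holds trivially for $x\le0$ too.

Given the target data, $\hat\beta$ is an average of $n$ independent Bernoulli$(\cP(A))$ variables. With $Y=\hat\beta-\cP(A)$ and $L=\log(8/\delta)$, conditioning on the target data therefore gives
\[
\Pr(nD+nY^2>L)\le\mathbb E\big[2e^{-2\max(L-nD,\,0)}\big]
=\int_0^\infty4e^{-2x}\Pr(nD>L-x)\,dx\le8e^{-L}=\delta.
\]
Outside this event, \eqref{eq:pop} and the Cauchy--Schwarz inequality yield
\[
|\hat\beta-\beta|\le\sqrt{(2/\csp-1)D}+|Y|\le\sqrt{(2/\csp)(D+Y^2)}\le\sqrt{2L/(n\,\csp)}.\qedhere
\]
\end{proof}

\end{document}
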